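# On the Number of Errors in Best-Response Learning with Mixed Policy Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent facing unknown agents can keep beliefs over a library of $k$ hypothesised policies (types) and respond optimally to these beliefs. When types are redrawn in every step from a latent distribution, the existing convergence results for this method are asymptotic, and they require the types to become deterministic and non-overlapping. In this paper, we determine how many prediction errors of a fixed size are unavoidable in an infinite interaction, for arbitrary history-dependent types and correlated distributions. Firstly, the optimal number of errors is $\Theta(\log^2 k)$, whereas the horizon-free bounds available from linear regression are polynomial in $k$. Secondly, a posterior computable in polynomial time can achieve $\tilde O(\sqrt k)$ errors, and the exponent $1/2$ is optimal under the planted clique conjecture. Thirdly, if the types describe the other agents only up to an error $\eta$, then the optimal number is $1+k\eta^2$ up to a factor of order $\log^2 k$. The upper bounds also limit how often a planning agent can misjudge its own future payoff.

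## 1 INTRODUCTION

Agents often have to work with, or against, other agents whose behaviour they do not know in advance. One way to make this tractable is to supply a library of candidate policies, called types. The agent compares the types with the actions it observes, forms a posterior over them, and plans a best response. *Harsanyi-Bellman Ad Hoc Coordination* (HBA) is a general algorithm of this kind [Albrecht and Ramamoorthy, 2013].

Albrecht and Ramamoorthy [2014] asked which posterior such an agent should use and how accurate its types have to be. If the other agents keep one type throughout (a *pure* type distribution), they showed that the usual product posterior eventually predicts correctly. If types are redrawn in every step (a *mixed* distribution), the product posterior can fail. Their sum and correlated posteriors learn mixed distributions provided that the overlap and stochasticity of the types vanish. They left open whether useful finite-time error bounds exist.

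We study this question by counting errors. A step is an *$\epsilon$-error* if an action probability or expected payoff computed from the posterior is wrong by more than $\epsilon$. A finite count over the infinite game means that predictions are correct from some time on. This time cannot be bounded, because types may agree for arbitrarily long before they diverge. The count can be bounded, with no condition on overlap or stochasticity. For fixed small $\epsilon$ and fixed confidence, our results are as follows:

| Setting | Optimal number of errors | Theorems |
|---|---|---|
| Accurate types | $\Theta(\log^2 k)$ | 1, 2 |
| Accurate types, polynomial time | $\tilde O(\sqrt k)$; no smaller exponent under the planted clique conjecture | 3, 4 |
| Types accurate up to $\eta\le\epsilon/240$ | $\Omega(\log^2k+k\eta^2)$ and $O((1+k\eta^2)\log^2k)$ | 1, 2, 5 |

The first result is also tight in $\epsilon$: the count is $\Theta(\epsilon^{-4}\log^2k)$ once $k$ exceeds a fixed power of $1/\epsilon$. The logarithmic dependence matters because $k$ counts joint types. With $n$ other players who have $m$ types each, any correlated distribution can be handled with $O(n^2\log^2m)$ errors, although it has $m^n-1$ parameters.

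Finally, we show that with our posteriors the discounted payoff which HBA expects is close to its actual expected payoff in all but a bounded number of steps (Theorem 6).

## 2 RELATED WORK

For pure distributions, convergence goes back to Kalai and Lehrer [1993]. Bounds on the number of bad predictions are central to reputation theory [Fudenberg and Levine, 1992], and the entropy argument of Gossner [2011] gives $O(\epsilon^{-2}\log k)$ expected errors under a uniform prior. These arguments need positive prior mass on the truth, which is impossible for a continuum of mixed distributions. Noguchi [2015] characterises the families of processes that can be learned asymptotically. Albrecht et al. [2016] extend the study of HBA, with convergence results that remain asymptotic.

Learning a mixed distribution is a form of online regression on the simplex. Regret bounds [Cover, 1991, Kivinen and Warmuth, 1997] allow about $\min\{k\log T,\sqrt{T\log k}\}$ errors in $T$ steps, which is unbounded in $T$. Bounds for noisy online classification are free of the horizon for finite classes and otherwise grow with it [Ben-David et al., 2009, C. Wu et al., 2023]. Applied to a net of the simplex, which has $2^{\Omega(k)}$ points, the finite-class bounds are at least linear in $k$.

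The closest horizon-free results come from "knows what it knows" regression [Strehl and Littman, 2007] and uniform-PAC learning [He et al., 2021, Y. Wu et al., 2023]. The latter gives $\tilde O(k^2/\epsilon^2)$ for linear models and also handles exploration, which we do not consider. These analyses pay for every step in which they cannot certify their prediction, and there can be $\Omega(k)$ such steps. In contrast, we predict correctly in almost all uncertified steps. For fixed $\epsilon$ this is an exponential improvement, although the earlier bounds are better when $\epsilon$ is very small relative to $k$.

Du et al. [2020] and Lattimore et al. [2020] showed that misspecification in linear bandits and reinforcement learning is amplified by the square root of the dimension. Theorem 5 adapts their nearly orthogonal vectors. Planted clique reductions for statistical problems were initiated by Berthet and Rigollet [2013], and ours uses a rejection step in the manner of Brennan et al. [2018]. Other borrowed techniques are credited where they appear. To our knowledge, neither the $\log^2k$ rate nor the polynomial-time exponent $1/2$ was known.

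## 3 PRELIMINARIES

### 3.1 MODEL

We control player $i$ in a stochastic Bayesian game [Albrecht and Ramamoorthy, 2014]. The user supplies a set $\Theta$ of $k\ge2$ joint types for the other players. After history $H^t$, type $\theta$ chooses the joint action $a_{-i}$ with probability $\pi(H^t,a_{-i},\theta)$. The dependence on $H^t$ is arbitrary. A *belief* is a probability distribution on $\Theta$.

**Definition 1.** Step $t=1,2,\dots$ proceeds as follows.

1. Player $i$ forms a belief $b_t$ from the earlier steps.
2. A *score* $g_t:A_{-i}\to[0,1]$ is fixed. It may depend on everything so far, including $b_t$ and player $i$'s current action. It determines the vector $x_t\in[0,1]^k$ with $x_t(\theta)=\sum_{a_{-i}}\pi(H^t,a_{-i},\theta)g_t(a_{-i})$.
3. The other players act, which gives $y_t=g_t(a^t_{-i})$.

Let $\mathcal F_t$ contain everything before stage 3 of step $t$, and let $f_t=\mathbb E[y_t\mid\mathcal F_t]$.

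If $g_t$ is the indicator of an action, then $f_t$ is the true probability of that action. If $g_t$ is a payoff, then $f_t$ is the true expected payoff.

**Definition 2.** A *posterior* is any rule for choosing $b_t$, and its forecast is $p_t=\langle b_t,x_t\rangle$. More generally, a *forecaster* may choose any $p_t\in[0,1]$ after seeing $x_t$. Step $t$ is an *$\epsilon$-error* if $|p_t-f_t|>\epsilon$. We write $N_\epsilon$ for the total number of $\epsilon$-errors, and $D_\epsilon$ for the sum of $|p_t-f_t|$ over them. For a posterior, step $t$ is *exceptional* if it is an $\epsilon$-error or if $b_{t+1}\ne b_t$.

Our upper bounds count the exceptional steps of a posterior. Our lower bounds apply to the errors of every forecaster, including randomised ones.

### 3.2 ASSUMPTIONS

**Assumption 1.** Player $i$ is given $x_t$ and then $y_t$. Running times exclude the cost of computing these inputs, which are taken to be rationals of polynomial length whenever running time is discussed.

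**Assumption 2.** The type space is *$\eta$-accurate* for a known $\eta\ge0$. That is, there is an unknown belief $\Delta$ such that $|f_t-\langle\Delta,x_t\rangle|\le\eta$ for all $t$.

We call the type space *accurate* if $\eta=0$. This is the case if the joint type is drawn afresh in each step from any distribution $\Delta$ on $\Theta$, correlated or not. Assumption 2 also holds whenever the true action probabilities stay within total variation distance $\eta$ of such a mixture.

Throughout, $\epsilon,\delta\in(0,1/5]$ and $\ell=\ln(k/(\epsilon\delta))$. The letters $c,C$ denote positive absolute constants. We often use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $1/\delta$ with probability at most $\delta$. When a forecaster is consulted only in selected steps, the selection of step $t$ is $\mathcal F_t$-measurable, and we renumber the selected steps consecutively.

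### 3.3 ALGORITHM

HBA needs a belief, but forecasters are easier to design. We convert one into the other with lazy multiplicative updates, as used by Hardt and Rothblum [2010]. For $|\lambda|\le1/2$, the *$\lambda$-update* of $b$ at $x$ is $b'(\theta)\propto b(\theta)(1+\lambda x(\theta))$. Since $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$,

$$\mathrm{KL}(\Delta\|b)-\mathrm{KL}(\Delta\|b')\ \ge\ \lambda\langle\Delta-b,x\rangle-\lambda^2. \tag{1}$$

**Algorithm 1 (lazy posterior).** Let $b_1$ be uniform. In step $t$, obtain $p_t$ from a forecaster.

1. If $|p_t-\langle b_t,x_t\rangle|\le3\epsilon/4$, keep $b_{t+1}=b_t$.
2. Otherwise, apply the $(\sigma\epsilon/8)$-update at $x_t$, where $\sigma$ is the sign of $p_t-\langle b_t,x_t\rangle$.

**Lemma 1.** Let $\eta\le\epsilon/4$, and let $D$ be the forecaster's value of $D_{\epsilon/4}$. Then Algorithm 1 has at most $64\epsilon^{-2}\ln k+12D/\epsilon$ exceptional steps.

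*Proof.* Call step $t$ bad if $|p_t-f_t|>\epsilon/4$. There are at most $4D/\epsilon$ bad steps, and every exceptional step is bad or contains an update. In an update, $\sigma\langle\Delta-b_t,x_t\rangle\ge\epsilon/2-|p_t-f_t|$. By (1), the divergence falls by at least
$$\epsilon^2/64-(\epsilon/8)|p_t-f_t|\,\mathbf 1[t\text{ is bad}].$$
It is nonnegative and initially at most $\ln k$. Hence there are at most $64\epsilon^{-2}\ln k+8D/\epsilon$ updates. ∎

To treat several scores per step, run one forecaster for each and update on the first score that triggers case 2. The proof is unchanged, with $D$ summed over the forecasters. Using the payoffs of player $i$'s actions as scores thus costs a factor $|A_i|$, with $\delta/|A_i|$ in place of $\delta$. In every non-exceptional step, a one-step best response to $b_t$ is then a $2\epsilon$-best response to the true behaviour.

## 4 LEARNING MIXED TYPE DISTRIBUTIONS

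This section determines the optimal number of errors when computation is unrestricted. Even finiteness is not automatic.

**Example 1** [Albrecht and Ramamoorthy, 2014]. One type always plays A, and another plays A or B uniformly. If the first is the true type, the sum posterior tends to $(2/3,1/3)$. Its forecast for A tends to $5/6$, so $N_\epsilon=\infty$ for every $\epsilon<1/6$.

### 4.1 UPPER BOUND

We combine a forecaster whose errors grow logarithmically with the horizon and a rule that settles all but boundedly many steps without it. The experts in the first part follow Ben-David et al. [2009] and Rakhlin et al. [2010].

**Lemma 2.** Let $\eta\le\epsilon/6$. For every $T$ there is a forecaster which, if consulted in at most $T$ steps, satisfies $D_\epsilon\le C\epsilon^{-3}\ln k\,\ln(T/(\epsilon\delta))$ with probability at least $1-\delta$.

*Proof.* Let $d=\lfloor144\epsilon^{-2}\ln k\rfloor$. Fix a grid of at most $4/\epsilon$ points in $[0,1]$ that comes within $\epsilon/6$ of every point of $[0,1]$. An *expert* is specified by at most $d$ marked steps and a grid value for each. It keeps its own belief $b$, initially uniform. In an unmarked step it predicts $\langle b,x_t\rangle$. In a step marked with $v$, it predicts $v$ and applies the $(\sigma\epsilon/12)$-update, where $\sigma$ is the sign of $v-\langle b,x_t\rangle$. There are $J\le(1+4T/\epsilon)^d$ experts.

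On every run, some expert is always within $a=\epsilon/3$ of $f_t$. To construct it, mark exactly those steps in which its belief satisfies $|\langle b-\Delta,x_t\rangle|>\epsilon/6$, using the grid value nearest to $\langle\Delta,x_t\rangle$. By (1), each mark reduces $\mathrm{KL}(\Delta\|b)$ by at least $\epsilon^2/144$, so $d$ marks suffice. Its predictions are within $\epsilon/6+\eta\le a$ of $f_t$.

Give each expert $j$ a weight $W_j$, initially 1. Given the experts' predictions $e_j$, let $p_t\in[0,1]$ minimise the convex function
$$p\mapsto\sum_jW_j\big(|p-e_j|-2a\big)_+$$
over $\mathbb R$. The subgradient condition gives numbers $z_j\in[-1,1]$ with $\sum_jW_jz_j=0$ and two further properties. If $z_j\ne0$, then $|e_j-p_t|\ge2a$ and $z_j$ has the sign of $e_j-p_t$. If $|e_j-p_t|>2a$, then $|z_j|=1$.

After seeing $y_t$, multiply $W_j$ by $1+U_j$, where $U_j=(a/4)z_j(y_t-p_t)$. The total weight remains $J$.

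Suppose that $|e_j-f_t|\le a$. If $z_j\neq0$, then $f_t-p_t$ has the sign of $z_j$ and magnitude at least $a$. From $(1+U)^{-1}\le1-U+2U^2$ we get
$$\mathbb E\big[(1+U_j)^{-1}\mid\mathcal F_t\big]\le1-\tfrac a4|z_j||f_t-p_t|+\tfrac{a^2}8z_j^2\le1-\tfrac a8|z_j||f_t-p_t|.$$
Thus $W_j^{-1}\exp\big(\frac a8\sum_t|z_{j,t}||f_t-p_t|\big)$ is a supermartingale, if we stop it just before the first step in which $|e_j-f_t|>a$. With probability at least $1-\delta$, none of these $J$ processes exceeds $J/\delta$.

The process of the expert constructed above is never stopped. For this expert, $W_j\le J$ always, and $|z_j|=1$ in every $\epsilon$-error. Therefore $D_\epsilon\le(8/a)\ln(J^2/\delta)$. ∎

The second part uses an eluder argument [Russo and Van Roy, 2013]. To accommodate inaccurate types, we apply it to tensor powers, as in the rank bounds of Alon [2009].

**Lemma 3.** Let $\eta\le\epsilon/60$. There is a rule which, after seeing $x_t$, either issues a forecast or declares the step *open*. It declares at most $T$ steps open, where $\ln T\le C(1+k\eta^2/\epsilon^2)\ell$. With probability at least $1-\delta$, none of its forecasts is an $\epsilon$-error.

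*Proof.* Put $\alpha=\max\{\eta,\epsilon/(60\sqrt k)\}$. Take an $\alpha$-net $\mathcal N$ of the beliefs in the 1-norm, with $|\mathcal N|\le(3/\alpha)^k$. Let $n_0=\lceil\alpha^{-2}\ln(2|\mathcal N|/\delta)\rceil$.

The rule deletes points of $\mathcal N$ over time. A step is open if the forecasts of two surviving points differ by more than $\epsilon/2$. Otherwise, the rule issues the forecast of any survivor, or 0 if there is none. For each ordered pair $(b,b')$ it collects the open steps with $\langle b'-b,x_t\rangle>6\alpha$. When it has $n_0$ of them, it tests the pair once. It deletes $b$ if the average of $y_t-\langle b,x_t\rangle$ over these steps exceeds $3\alpha$, and otherwise it deletes $b'$.

The net point $b^*$ nearest to $\Delta$ is always within $2\alpha$ of $f_t$. A test can delete $b^*$ only if the average of $y_t-f_t$ deviates by more than $\alpha$ in a specified direction. By the Azuma–Hoeffding inequality, this has probability at most $e^{-2\alpha^2n_0}$. Fewer than $2|\mathcal N|$ tests involve $b^*$, so it survives with probability at least $1-\delta$. In that case all forecasts are within $\epsilon/2+2\alpha\le\epsilon$ of $f_t$.

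It remains to count the open steps. For each open step $t$, choose a difference $w_t$ of two survivors with $\langle w_t,x_t\rangle>\epsilon/2$. These two points have not been tested in either order. Hence $|\langle w_t,x_s\rangle|>6\alpha$ for fewer than $2n_0$ earlier open steps $s$. Colour the open steps greedily with $2n_0$ colours, so that $t$ differs in colour from all such $s$.

Consider $E$ steps of one colour, renumbered $1,\dots,E$. Put $u_t=w_t/2$ and $v_t=4x_t/\epsilon$. Then
$$\|u_t\|_2\le1,\qquad\|v_t\|_2\le R,\qquad\langle u_t,v_t\rangle\ge1,\qquad|\langle u_t,v_s\rangle|\le\rho\quad(s<t),$$
where $R=4\sqrt k/\epsilon$ and $\rho=12\alpha/\epsilon\in[1/(5\sqrt k),1/5]$.

Let $r=\lceil25k\rho^2\rceil$ and $\tau=\rho^{2r}$. The tensors $\tilde u_t=u_t^{\otimes r}$ and $\tilde v_t=v_t^{\otimes r}$ lie in the space of symmetric tensors, whose dimension $m=\binom{k+r-1}{r}$ satisfies
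$$m\tau\le\big(e(1+k/r)\rho^2\big)^r\le(2e/25)^r\le1/4.$$
On this space let $V_t=I+\sum_{s\le t}\tilde v_s\tilde v_s^\top$. We have $\tilde u_t^\top V_{t-1}\tilde u_t\le1+(t-1)\tau$. The Cauchy–Schwarz inequality then gives $\tilde v_t^\top V_{t-1}^{-1}\tilde v_t\ge1/(1+(t-1)\tau)$. By the matrix determinant lemma,
$$\ln\det V_E\ \ge\ \frac12\sum_{t=1}^E\frac1{1+(t-1)\tau}\ \ge\ \frac{\ln(1+E\tau)}{2\tau}\ \ge\ 2m\ln(1+E\tau).$$
On the other hand,
$$\ln\det V_E\le m\ln(1+ER^{2r})\le m\ln(1+E\tau)+m\ln(R^{2r}/\tau).$$
Hence $E\le(R/\rho^2)^{2r}$, and we may take $T=\lceil2n_0(R/\rho^2)^{2r}\rceil$. Finally, $r\le C(1+k\eta^2/\epsilon^2)$, while $\ln n_0$ and $\ln(R/\rho^2)$ are at most $C\ell$. ∎

Together, the lemmas give a guarantee for the whole infinite game:

**Theorem 1.** Let $\eta\le\epsilon/240$. There is a posterior such that, for every $\eta$-accurate type space and with probability at least $1-\delta$, the number of exceptional steps is at most
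$$\frac{C}{\epsilon^4}\Big(1+\frac{k\eta^2}{\epsilon^2}\Big)\ln k\,\ln\frac{k}{\epsilon\delta}.$$

*Proof.* Use the rule of Lemma 3, and consult the forecaster of Lemma 2 in the open steps. Run both with parameters $\epsilon/4$ and $\delta/2$. Then apply Lemma 1. ∎

### 4.2 LOWER BOUND

Both logarithmic factors are necessary. One of them is the cost of noticing a rare change in behaviour, which we isolate in a small game.

**Definition 3.** The *search game* with parameter $B$ consists of $B$ consecutive blocks, each of $L=\lfloor\ln B/(72\epsilon^2)\rfloor$ steps. A hidden block $z$ is chosen uniformly. Given $z$, the outcomes $y_t\in\{0,1\}$ are independent, with mean $1/2+3\epsilon$ in block $z$ and mean $1/2$ elsewhere. The vectors $x_t$ do not depend on $z$.

**Lemma 4.** If $\epsilon\le1/20$ and $B\ge\epsilon^{-12}$, then every forecaster makes at least $L$ $\epsilon$-errors in the search game with probability at least $7/8$.

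*Proof.* Let $F$ be the set of blocks in which some forecast exceeds $1/2+3\epsilon/2$. Each block of $F$ other than $z$ contains an error. If $z\notin F$, then block $z$ contains $L$ errors. So fewer than $L$ errors imply the event $\mathcal E_z=\{z\in F,\ |F|\le L\}$.

Let $P_z$ be the law given $z$, and let $P_0$ be the law with all outcomes fair. Then $\sum_zP_0(\mathcal E_z)\le L$. The second moment of $dP_z/dP_0$ under $P_0$ is $(1+36\epsilon^2)^L\le\sqrt B$. By the Cauchy–Schwarz inequality,
$$\frac1B\sum_zP_z(\mathcal E_z)\le\big(L/\sqrt B\big)^{1/2}\le\frac18.$$
The last step uses $\ln B\le4B^{1/4}$ and $B^{1/4}\ge\epsilon^{-3}$. ∎

A mixed distribution on $k$ types can contain about $\epsilon^{-2}\log k$ independent search games, each with $k^{\Omega(1)}$ blocks. It is essential that the means outside the hidden blocks are exactly $1/2$, because small deviations could reveal the hidden blocks early. We arrange this by a duality argument familiar from lacunary series [Rudin, 1960].

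**Theorem 2.** Let $\epsilon\le1/20$ and $k\ge\epsilon^{-200}$. There are $k$ deterministic types for one player with two actions such that, for every forecaster, some type distribution $\Delta$ causes $N_\epsilon\ge c\,\epsilon^{-4}\ln^2k$ with probability at least $3/4$.

*Proof.* Let $n$ be the largest power of two with $n^8\le k$. There are 4-wise independent uniform signs $\chi_1,\dots,\chi_n$ on a uniform probability space $\Omega$ of size $n^4$. For instance, take one bit of each value of a random polynomial of degree at most 3 over $\mathbb F_n$.

Let $s=\lfloor1/(108\epsilon^2)\rfloor$. We claim that for each $Z\subseteq\{1,\dots,n\}$ of size $s$ there is $h_Z:\Omega\to[-1,1]$ with
$$\mathbb E[h_Z\chi_j]=6\epsilon\,\mathbf 1[j\in Z]\quad\text{for all }j. \tag{2}$$
For $X=\sum_ja_j\chi_j$ we have $\mathbb EX^2=\|a\|_2^2$ and $\mathbb EX^4\le3\|a\|_2^4$. Hölder's inequality gives $\mathbb E|X|\ge\|a\|_2/\sqrt3$. So the functional $X\mapsto6\epsilon\sum_{j\in Z}a_j$ has norm at most $6\epsilon\sqrt{3s}\le1$ on this subspace of $L^1(\Omega)$. A Hahn–Banach extension is represented by the required function $h_Z$.

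Let $d=4\log_2n$. The types are the $n^8$ pairs $(\omega,\sigma)\in\Omega\times\{\pm1\}^d$, padded with copies to reach $k$. Each step has a label $(r,j)$ fixed in advance, with $r\le d$ and $j\le n$. Type $(\omega,\sigma)$ plays action 1 if $\sigma_r\chi_j(\omega)=1$, and action 0 otherwise. The score is the action itself.

Given sets $Z_1,\dots,Z_d$, let $\Delta$ draw $\omega$ uniformly and then draw the $\sigma_r$ independently with means $h_{Z_r}(\omega)$. By (2), a step labelled $(r,j)$ has $f_t=1/2+3\epsilon\mathbf 1[j\in Z_r]$.

Fix $s$ disjoint groups of $B=\lfloor n/s\rfloor$ indices, and note that $B\ge\sqrt n\ge\epsilon^{-12}$. Let each $Z_r$ contain one uniform index from each group, all chosen independently. For each $r$ and each group in turn, schedule $L$ steps labelled $(r,j)$ for every $j$ in the group.

This produces $ds$ search games. Lemma 4 applies to each of them conditionally on the other hidden indices. By Markov's inequality, with probability at least $3/4$, at least half of the games contain $L$ errors or more. The same is therefore true for some fixed $Z_1,\dots,Z_d$. Finally, $dsL/2\ge c\epsilon^{-4}\ln^2k$. ∎

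The proof only uses whether a forecast exceeds a threshold. It therefore applies to the actions of any agent, even one without beliefs: offer the agent a choice between the payoff $y_t$ and a safe payoff equal to the threshold. The same is true of Theorems 4 and 5.

## 5 POLYNOMIAL-TIME POSTERIORS

The posterior of Theorem 1 is expensive to compute. We now ask what can be achieved in time polynomial in $k$. Throughout this section, the type space is accurate.

### 5.1 AN EFFICIENT POSTERIOR

We first construct a forecaster that is accurate under many weightings of the steps at once. It is an instance of defensive forecasting [Vovk et al., 2005].

**Lemma 5.** Suppose that a forecaster is consulted in at most $T$ steps and receives $\mathcal F_t$-measurable weights $w_t^1,\dots,w_t^J\in[0,1/2]$ in step $t$. It can ensure that, with probability at least $1-\delta$, for all $j$ and $n$,
$$\sum_{t\le n}w^j_t(p_t-f_t)^2\le\ln(eJ^2k/\delta)+2\sum_{t\le n}(w^j_t)^2.$$

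*Proof.* Keep a number $W_{j\theta}$, initially 1, for each $j$ and $\theta$. Let $\bar p_t$ be the average of the values $x_t(\theta)$ with weights $W_{j\theta}w_t^j$, or 0 if all these weights vanish. Round it down to a multiple $p_t$ of $1/T$. After the step, multiply $W_{j\theta}$ by $1+w_t^j(x_t(\theta)-p_t)(y_t-p_t)$.

The total changes by $(\sum_{j,\theta}W_{j\theta}w_t^j)(\bar p_t-p_t)(y_t-p_t)$, which is at most a fraction $1/T$ of its value. Hence $W_{j\theta}\le eJk$ always. Taking logarithms and averaging over $\theta\sim\Delta$ gives
$$\sum_{t\le n}w_t^j(f_t-p_t)(y_t-p_t)\le\ln(eJk)+\sum_{t\le n}(w_t^j)^2.$$
By Hoeffding's lemma and Ville's inequality, with probability at least $1-\delta$, for all $j$ and $n$,
$$\sum_{t\le n}w_t^j(f_t-p_t)(f_t-y_t)\le\ln(J/\delta)+\tfrac18\sum_{t\le n}(w_t^j)^2.$$
Adding the two inequalities proves the claim. ∎

With a single constant weight, Lemma 5 gives $\tilde O(\sqrt T)$ errors. A standard confidence ellipsoid leaves $\tilde O(k^2)$ steps uncertified, so the direct combination gives only $\tilde O(k)$ errors.

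To do better, we fit a linear model to our own earlier forecasts, following Abbasi-Yadkori et al. [2012]. We weight the steps by their leverage, in the spirit of Lewis weights [Cohen and Peng, 2015]. The main observation is that the fitted model can be wrong in many steps only if these steps resemble one another. We therefore give Lemma 5 one weighting for the neighbourhood of each past step.

For a sufficiently large absolute constant $C_0$, set
$$T=\big\lceil(k/(\epsilon\delta))^{C_0}\big\rceil,\quad\Lambda=\big\lceil\ln(e(T+1)^2k/\delta)\big\rceil,\quad\kappa=2\lceil\sqrt k\rceil,\quad\beta=1+2\kappa\Lambda.$$

**Algorithm 2.** The algorithm stores some steps, numbered $1,2,\dots$, and runs two copies $P,P'$ of the forecaster in Lemma 5. Suppose that $t-1$ steps have been stored, and write $x_t$ for the current vector. Compute
$$V_{t-1}=I+\sum_{s<t}\omega_sx_sx_s^\top,\qquad K_{st}=x_s^\top V_{t-1}^{-1}x_t\quad(s\le t),$$
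$$h_t=K_{tt},\qquad q_t=\sum_{s<t}\omega_sp_sK_{st}.$$

1. If $\beta h_t\le\epsilon^2$, output $q_t$ clipped to $[0,1]$ and discard the step.
2. Otherwise, store the step. Let $\omega_t$ be the largest power of two not exceeding $\min\{1,h_t\}$. Obtain $p_t$ from $P$, using the weight $w_t^0=\omega_t/\kappa$ and, for $1\le s\le T$, the weights
$$w_t^s=\begin{cases}|K_{st}|/2&\text{if }s\le t\text{ and }\omega_s=\omega_t<1,\\0&\text{otherwise.}\end{cases}$$
3. For a stored step with $\omega_t<1$ and $|p_t-q_t|\le\epsilon/2$, output $p_t$. Any other stored step is *disputed*. In a disputed step, output the forecast of $P'$, which is consulted only in these steps and has the single weight $\epsilon^2/\beta$.

Combined with Algorithm 1, this gives the following guarantee:

**Theorem 3.** There is a posterior which takes time $\mathrm{poly}(k,1/\epsilon,\ln(1/\delta))$ per step and which, for every accurate type space, has at most $C\epsilon^{-4}\sqrt k\,\ell^3$ exceptional steps with probability at least $1-\delta$.

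*Proof.* We show that Algorithm 2 satisfies $D_\epsilon\le C\epsilon^{-3}\sqrt k\,\ell^3$ with probability at least $1-2\delta$. Lemma 1 then gives the theorem after rescaling $\epsilon$ and $\delta$.

*Storage and time.* Each stored step has $\omega_t>\epsilon^2/(2\beta)$. It also satisfies $\omega_t^2\le\min\{1,\omega_th_t\}\le2\ln(1+\omega_th_t)$. For the first $n\le T$ stored steps, the determinant lemma and $\operatorname{tr}V_n\le k(1+n)$ give
$$\sum_{t\le n}\omega_t^2\le2\ln\det V_n\le2k\ln(1+n)\le k\Lambda. \tag{3}$$
Thus $n\le4k\Lambda\beta^2/\epsilon^4$, which is less than $T$ if $C_0$ is large. So only polynomially many steps are ever stored.

Weightings indexed by future steps are zero and need not be represented. We may assume that $\epsilon$ is a power of two. Since $p_t$ and $\omega_t$ are rounded, all numbers in Algorithm 2 have polynomial length. The same holds in Algorithm 1 if we stop updating once the number of updates exceeds the claimed bound.

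*Geometry.* Put $\zeta_s=p_s-f_s$, and define the vectors
$$Z=\big(-\Delta,\ (\sqrt{\omega_s}\,\zeta_s)_s\big),\qquad\phi_t=\big(V_{t-1}^{-1}x_t,\ (\sqrt{\omega_s}\,K_{st}\mathbf 1[s<t])_s\big),$$
where $s$ ranges over the stored steps. Using $f_s=\langle\Delta,x_s\rangle$, we find
$$q_t-f_t=x_t^\top V_{t-1}^{-1}\Big(\sum_{s<t}\omega_s\zeta_sx_s-\Delta\Big)=\langle\phi_t,Z\rangle, \tag{4}$$
$$\langle\phi_s,\phi_t\rangle=x_s^\top V_{s-1}^{-1}V_{s-1}V_{t-1}^{-1}x_t=K_{st}\quad(s\le t). \tag{5}$$
In particular $|K_{st}|\le\sqrt{h_sh_t}$. If $\omega_t<1$, then $h_t<2\omega_t\le1$. Hence all weights lie in $[0,1/2]$.

The Sherman–Morrison formula gives $x_s^\top(V_{t-1}^{-1}-V_t^{-1})x_s=\omega_tK_{st}^2/(1+\omega_th_t)$. The sum of these terms over $t\ge s$ is at most $h_s$. For $\omega_s<1$ it follows that
$$\sum_{t\ge s:\ \omega_t=\omega_s}K_{st}^2\le2h_s/\omega_s\le4,$$
and so $\sum_t(w_t^s)^2\le1$.

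From now on, assume that the conclusion of Lemma 5 holds for $P$ and $P'$. The weighting $w^0$, together with (3), gives
$$\|Z\|_2^2\le1+\sum_t\omega_t\zeta_t^2\le1+\kappa(\Lambda+2k\Lambda/\kappa^2)\le\beta. \tag{6}$$
The weighting $w^s$, for $\omega_s<1$, gives
$$\sum_{t\ge s:\ \omega_t=\omega_s}|K_{st}|\,\zeta_t^2\le2(\Lambda+2). \tag{7}$$

*Discarded steps.* Identity (4) and $\|\phi_t\|_2^2=h_t$ also hold for a vector that is then discarded. By (6), $|q_t-f_t|\le\sqrt{\beta h_t}\le\epsilon$. These steps are not errors.

*Disputed steps.* Consider the minimum over $u\in\mathbb R^k$ of
$$\|u\|_2^2+\sum_{s<t}\omega_s(p_s-\langle u,x_s\rangle)^2.$$
This function has quadratic part $V_{t-1}$, and its minimiser predicts $q_t$ at $x_t$. Adding the term for step $t$ raises the minimum by
$$\min_{v\in\mathbb R}\Big[\frac{v^2}{h_t}+\omega_t(p_t-q_t-v)^2\Big]=\frac{\omega_t(p_t-q_t)^2}{1+\omega_th_t}.$$
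Taking $u=\Delta$ and using (6), we see that these increments sum to at most $\beta$. A disputed step with $\omega_t<1$ contributes at least $\epsilon^4/(16\beta)$. By (3), at most $k\Lambda\le\beta^2$ steps have $\omega_t=1$. So there are at most $17\beta^2/\epsilon^4$ disputed steps.

By Lemma 5, the squared errors of $P'$ sum to at most $\beta(\Lambda+34)/\epsilon^2$. Its contribution to $D_\epsilon$ is therefore at most $\beta(\Lambda+34)/\epsilon^3$.

*Undisputed steps.* Fix a power of two $\omega<1$. Let $S$ be the set of undisputed stored steps with $\omega_t=\omega$ and $|\zeta_t|>\epsilon$. Put $D=\sum_{t\in S}|\zeta_t|$, so that $|S|\le D/\epsilon$.

For $t\in S$ we have $|q_t-f_t|\ge|\zeta_t|-\epsilon/2\ge|\zeta_t|/2$. Let $\sigma_t$ be the sign of $q_t-f_t$. Applying (4) to (7),
$$\frac{D^2}4\le\Big\langle\sum_{t\in S}\sigma_t\phi_t,Z\Big\rangle^2\le2\beta\sum_{s\in S}\ \sum_{t\in S,\,t\ge s}|K_{st}|\le\frac{4\beta(\Lambda+2)|S|}{\epsilon^2}\le\frac{4\beta(\Lambda+2)D}{\epsilon^3}.$$
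Hence $D\le16\beta(\Lambda+2)/\epsilon^3$. There are $O(\ell)$ possible values of $\omega$, while $\Lambda=O(\ell)$ and $\beta=O(\sqrt k\,\ell)$. Summing over $\omega$ completes the proof. ∎

Algorithm 2 can also replace the rule of Lemma 3, with the stored steps treated as open. For fixed $\epsilon$ and $\delta$, this attains the optimal $O(\log^2k)$ errors with $k^{O(\log k)}$ arithmetic operations per step.

### 5.2 COMPUTATIONAL LOWER BOUND

Can a polynomial-time posterior do better than $\sqrt k$? We answer this under a standard conjecture, which is used only in Theorem 4.

**Assumption 3 (planted clique conjecture).** Fix $a\in(0,1/2)$. No randomised polynomial-time algorithm distinguishes, with advantage at least $1/3$ for all large $n$, between the random graph $G(n,1/2)$ and the same graph with a clique planted on $\lceil n^{1/2-a}\rceil$ uniformly chosen vertices.

We will let $\Delta$ be uniform on part of the clique. The difficulty is that the type space must be accurate. Every simulated action must therefore be slightly correlated with the types in the clique, which the reduction does not know. We create this correlation with the help of two guessed clique vertices.

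**Theorem 4.** Let Assumption 3 hold, and let $\alpha\in(0,1/2)$. No forecaster that takes time $\mathrm{poly}(k,t)$ in step $t$ can guarantee $N_{1/5}\le k^{1/2-\alpha}$ with probability at least $1/2$ for all large $k$ and all accurate type spaces. This holds even if each type is a fixed binary action sequence of length at most $k$, known in advance.

*Proof.* Suppose that such a forecaster exists. Set
$$a=\alpha/5,\qquad\kappa=\lceil n^{1/2-a}\rceil,\qquad k=\lfloor n/2\rfloor,\qquad T=\lfloor n^{1-3a}\rfloor.$$
Split the vertices of the input graph into $k$ *columns*, $T$ *rows* and a remainder. Encode edges by $+1$ and non-edges by $-1$, and let $X$ be the resulting $T\times k$ matrix. For every ordered pair of distinct vertices $v,v'$ in the remainder and every integer $m\in[\kappa/3,\kappa]$, perform the following trial.

1. Let $Y_t$ be the sign of the pair formed by row $t$ and $v$. Let $P_0$ be uniform on $\{\pm1\}^T$, and let $P_1$ have density $r(u)=\prod_t(1+Y_tu_t/m)$ with respect to $P_0$.
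2. Form a matrix $X'$ from $X$. In each column adjacent to $v'$, overwrite each entry $X_{t\theta}$ by $Y_t$ independently with probability $1/m$. Replace every other column by a fresh sample with density proportional to $(2-r)_+$.
3. Run the forecaster with type $\theta$ playing $X'_{t\theta}$ in step $t$, with observed actions $Y_t$, and with the indicator of $+1$ as the score. Let $F=\{t:p_t>3/4\}$.
4. Declare success if $|F|\ge\ln^2n$ and at least $\ln^2n$ columns are each adjacent, in the input graph, to at least 90% of $F$.

We accept the graph if some trial succeeds. The samples in stage 2 are obtained by drawing from $P_0$ and keeping the draw with probability $(1-r/2)_+$. Each attempt succeeds with probability at least $1/2$, so $n$ attempts suffice except with probability $2^{-n}$. The whole procedure takes polynomial time.

*No planted clique.* Success requires $s\ge\ln^2n$ rows and $s'\ge\ln^2n$ columns with edge density at least $0.9$. By Hoeffding's inequality, such sets exist with probability at most $\sum_{s,s'}n^{s+s'}e^{-0.32ss'}=o(1)$.

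*Planted clique.* With probability $1-o(1)$, the clique contains two vertices of the remainder, a set $K$ of at least $\kappa/3$ columns, and a set $R$ of at least $n^{1/2-4a}/2$ rows. Here $K$ and $R$ denote all its columns and rows. Condition on the clique, and consider a trial in which $v,v'$ belong to it and $m=|K|$.

Then $Y_t=1$ on $R$, and the other $Y_t$ are independent uniform signs. Given $Y$, the columns of $X'$ are independent. A column in $K$ equals 1 on $R$, and its other entries are independent with means $Y_t/m$.

A column outside $K$ is adjacent to $v'$ with probability $1/2$, independently of its entries. Its density in $X'$ is therefore
$$\frac r2+\frac{(2-r)_+}{2(1+\xi)},\qquad\text{where }\xi=\mathbb E_{P_0}(r-2)_+.$$
This is within total variation distance $\xi$ of $P_0$. Under $P_1$, the sum $\sum_tY_tu_t$ has mean $T/m=o(m)$. Hence
$$\xi\le P_1(r>2)\le P_1\Big(\sum_tY_tu_t>m\ln2\Big)\le e^{-cm^2/T}\le e^{-cn^a/9}.$$
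At a total variation cost of $k\xi=o(1)$, we may thus take the columns outside $K$ to be uniform and independent of everything else.

Put $S_t=\sum_{\theta\in K}X'_{t\theta}$. Given $X'$, the $Y_t$ are now independent. For $t\notin R$, Bayes' rule shows that the mean of $Y_t$ is
$$\tanh\big(S_t\operatorname{artanh}(1/m)\big).$$
Compare this with the real game that has types $X'$ and $\Delta$ uniform on $K$. In that game the actions are independent with means $S_t/m$. On $R$, both laws give $+1$ surely.

With probability $1-o(1)$, we have $|S_t|\le\sqrt m\ln n$ for all $t\notin R$. For such $X'$ and $t$, both means are $o(1)$, and they differ by $O(m^{-3/2}\ln^3n)$. The KL divergence between the two laws of the action sequence is then $O(Tm^{-3}\ln^6n)=o(1)$. By Pinsker's inequality, the forecaster's guarantee for the real game carries over to the trial with probability at least $1/2-o(1)$.

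In the real game, $f_t=1$ on $R$ and $f_t=1/2+o(1)$ elsewhere. Every step in the symmetric difference of $F$ and $R$ is therefore a $1/5$-error. So this difference has size at most $k^{1/2-5a}=o(|R|)$, and the columns in $K$ make the trial succeed. The advantage is at least $1/2-o(1)$, which contradicts Assumption 3. ∎

## 6 INACCURATE TYPE SPACES

A library written by an expert will rarely be exactly right. We now show that the dependence on $\eta$ in Theorem 1 is essentially necessary. We then derive a guarantee for HBA's planning.

### 6.1 ACCURACY THRESHOLD

By Theorem 1, an inaccuracy $\eta\le\epsilon/(240\sqrt k)$ changes the error bound only by a constant factor. Beyond this scale, the other agents can conceal the small correlations which would otherwise reveal $\Delta$.

**Theorem 5.** Let $\eta\le\epsilon\le1/20$ and $k\eta^2/\epsilon^2\ge C\ln(1/\epsilon)$. There are $k$ deterministic types such that, for every forecaster, some behaviour for which the types are $\eta$-accurate causes $N_\epsilon\ge ck\eta^2/\epsilon^4$ with probability at least $7/8$.

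*Proof.* Let $m=\lfloor k/2\rfloor$ and $B=\lfloor\exp(m\eta^2/(36\epsilon^2))\rfloor$. Two random vectors in $\{\pm1\}^m$ violate $|\langle v,v'\rangle|/m\le\eta/(3\epsilon)$ with probability at most $2\exp(-m\eta^2/(18\epsilon^2))$. By a union bound, there are vectors $v_1,\dots,v_B$ which satisfy this inequality pairwise.

The types are the pairs $(\omega,\sigma)\in\{1,\dots,m\}\times\{\pm1\}$, with one duplicate if $k$ is odd. In block $j$ of the search game, type $(\omega,\sigma)$ plays action 1 if $\sigma v_j(\omega)=1$, and action 0 otherwise.

Let $\Delta_z$ draw $\omega$ uniformly and then draw $\sigma$ with mean $6\epsilon v_z(\omega)$. In block $j$,
$$\langle\Delta_z,x_t\rangle=\tfrac12+3\epsilon\langle v_z,v_j\rangle/m.$$
Thus the types are $\eta$-accurate for the search game with hidden block $z$. Since $B\ge\epsilon^{-12}$, Lemma 4 gives the claim for some $z$. ∎

For fixed small $\epsilon$ and $\eta\le\epsilon/240$, a polylogarithmic number of errors is therefore possible exactly when $\eta=\tilde O(k^{-1/2})$. In the worst case, a larger library has to be more accurate.

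### 6.2 PLANNING GUARANTEES

So far we have considered one step at a time, whereas HBA plans ahead with its current belief held fixed. Suppose that the transition function is known, that payoffs $u_i$ lie in $[0,1]$, and that terminal states are absorbing. For a discount factor $\gamma<1$, HBA's normalised planning equations at a history $H$ with current state $s$ are
$$Q^b(H,a)=(1-\gamma)u_i(s,a)+\gamma\,\mathbb E_{s'\mid s,a}V^b(H,a,s'),$$
$$V^b(H)=\max_{a_i}\sum_\theta b(\theta)\sum_{a_{-i}}\pi(H,a_{-i},\theta)\,Q^b(H,(a_i,a_{-i})).$$
In step $t$, HBA chooses a maximising action $a_i^t$ for the belief $b_t$. Its *estimated payoff* is $v_t=V^{b_t}(H^t)$. Writing $u^t$ for the payoff received in step $t$, its *actual expected payoff* is
$$\bar v_t=(1-\gamma)\,\mathbb E\Big[\sum_{j\ge0}\gamma^ju^{t+j}\,\Big|\,\mathcal F_t\Big].$$
Because our posteriors rarely change, these two quantities rarely disagree:

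**Theorem 6.** Let HBA use the posterior of Theorem 1 or Theorem 3, under the assumptions of that theorem, with the score $g_t(a_{-i})=Q^{b_t}(H^t,(a_i^t,a_{-i}))$. Let $M$ be the corresponding bound on exceptional steps. With probability at least $1-2\delta$, we have $|v_t-\bar v_t|\le2\epsilon/(1-\gamma)$ in all but at most
$$\frac1\epsilon\Big(3M+\frac{2\ln(e/\delta)}{(1-\gamma)^2}\Big)$$
steps.

*Proof.* Let $\lambda=1-\gamma$, and let $I_t$ indicate that step $t$ is exceptional. In Algorithm 1, $I_t$ is $\mathcal F_t$-measurable. We always have $v_t=\langle b_t,x_t\rangle$. If $I_t=0$, then $b_{t+1}=b_t$, and so $f_t=\mathbb E[\lambda u^t+\gamma v_{t+1}\mid\mathcal F_t]$. Hence, in every step,
$$\big|v_t-\mathbb E[\lambda u^t+\gamma v_{t+1}\mid\mathcal F_t]\big|\le\epsilon+I_t.$$
Iterating gives $|v_t-\bar v_t|\le(\epsilon+z_t)/\lambda$, where
$$z_t=\lambda\,\mathbb E\Big[\sum_{j\ge0}\gamma^jI_{t+j}\,\Big|\,\mathcal F_t\Big]\in[0,1].$$

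Put $\bar z_t=\mathbb E[z_{t+1}\mid\mathcal F_t]$, so that $z_t=\lambda I_t+\gamma\bar z_t$. We have $\mathbb E[e^{-\lambda z_{t+1}}\mid\mathcal F_t]\le e^{-(\lambda-\lambda^2/2)\bar z_t}$. By Ville's inequality, with probability at least $1-\delta$, for all $n$,
$$(1-\lambda/2)\sum_{t\le n}\bar z_t\le\sum_{t\le n}z_{t+1}+\frac{\ln(1/\delta)}\lambda\le1+\lambda\sum_{t\le n}I_t+\gamma\sum_{t\le n}\bar z_t+\frac{\ln(1/\delta)}\lambda.$$
If also $\sum_tI_t\le M$, then $\sum_t\bar z_t\le2M+2\ln(e/\delta)/\lambda^2$. Consequently $\sum_tz_t\le3M+2\ln(e/\delta)/\lambda^2$. Counting the steps with $z_t>\epsilon$ proves the claim. ∎

This limits the failure which Albrecht and Ramamoorthy [2014] associate with *critical* type spaces, where HBA cycles forever while expecting to finish its task. Let the payoff be 1 in terminal states and 0 elsewhere. Inside a non-terminal region that HBA will never leave, $\bar v_t=0$. By Theorem 6, HBA can sustain an estimate above $2\epsilon/(1-\gamma)$ there for only a bounded number of steps. The theorem does not say that HBA's plan is optimal, since the belief may remain wrong about histories which HBA never visits.

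## 7 CONCLUSION

This paper gives finite error bounds for mixed and correlated type distributions, without restrictions on overlap or stochasticity. For errors of a fixed size, redrawing types in every step raises the cost of learning from $O(\log k)$ to $\Theta(\log^2k)$. Polynomial time suffices for $\tilde O(\sqrt k)$ errors and, under the planted clique conjecture, for no smaller power of $k$. The optimal count is unaffected by inaccuracies of order $k^{-1/2}$ and grows like $k\eta^2$ beyond that, up to logarithmic factors.

Several questions remain. Our bounds for inaccurate types differ by a factor of up to $\log^2k$, and the efficient posterior is analysed only for accurate types. The lower bounds use types that encode long action sequences, so types with very small memory may admit better posteriors. Finally, our guarantees concern the histories that actually occur. It would be useful to know in which games they can be combined with exploration at a cost that is still polylogarithmic in $k$.
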